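# Good-Policy Density Along a Run: The Complexity of Randomized Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration may move to any improving policy, and the simplest choice is a random one. How many iterations does this choice cost? With $n$ states and $k$ actions, the best known bound that is independent of the discount is $(O(\sqrt{k\log k}))^n$. Known lower bounds grow only logarithmically in $k$. We close this gap by following the density of good policies as the algorithm runs. We prove that the expected number of iterations is at most $9(1+\ln k)^n$, and that it can be $\Omega((\log k/\log\log k)^n)$ for every fixed $n$. For two actions we prove a bound of $O(1.403^n)$, improving on the previous bound of about $1.5^n$.

## 1. Introduction

Policy iteration is a basic method for solving Markov Decision Processes (MDPs) and the template for many reinforcement-learning algorithms. It evaluates a policy, switches some states to improving actions, and repeats. Its running time depends on how the switches are chosen. Mansour & Singh (1999) proposed choosing them at random, and sought bounds that depend only on the number of states $n$ and the number of actions $k$. The growth of this running time with $k$ has remained undetermined, even for a fixed number of states.

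We are motivated by an idea of Abel et al. (2021). They measure the hardness of an MDP by the fraction of deterministic policies on either side of a value threshold, and relate this density to the cost of sampling policies uniformly. To estimate it, they fix the actions in some states and complete the policy optimally in the others.

Both devices have analogues in our analysis of policy iteration, which they do not consider. We measure the density of good policies under the algorithm's own sampling distribution, at all thresholds at once. A run crosses each threshold only once, so these densities have a bounded sum over time. Completions then count the policies at which the run can land.

This gives the following bounds on the expected number of iterations. Here $H_k=\sum_{j\le k}1/j\le 1+\ln k$, and the two rules are defined in Section 2.

| Rule | Earlier bound | This paper |
|---|---|---|
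| Random policy iteration | $(O(\sqrt{k\log k}))^n$ | $9H_k^n$ |
| Howard's rule with random actions | $(O(\sqrt{k\log k}))^n$ | $9(1+H_{k-1})^n$ |
| Either rule, lower bound for fixed $n$ | $\Omega(\log k)$ | $\Omega((\log k/\log\log k)^n)$ |
| Random policy iteration, $k=2$ | about $1.5^n$ | $11\cdot1.403^n+n$ |

**Previous Bounds for Policy Iteration.** Mansour & Singh (1999) count the policies that each step skips. They obtain about $1.72^n$ iterations for two actions and roughly $(k/2)^n$ in general. Hansen, Paterson & Zwick (2014) improve the two-action bound to about $(3/2)^n$, in the setting of acyclic unique sink orientations. Our Theorem 1 extends their bound to $k$ actions, and Theorem 3 improves it.

The closest work for general $k$ is that of Taraviya & Kalyanakrishnan (2019), who prove the first two earlier bounds in the table. Kalyanakrishnan, Misra & Gopalan (2016) obtain $(2+\ln(k-1))^n$ for a different rule, which switches one state at a time according to a fixed priority. That priority permits an induction over states, which is unavailable when all states move together.

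Among lower bounds, Ashutosh et al. (2020) obtain a factor of $\log k$ for randomized rules and $\Omega(k^{n/2})$ for a specially designed deterministic rule. Milatz (2018) proves a lower bound of order $\log^n k$ for a single-switch random walk on $n$-dimensional grids arising from linear programs. Fearnley (2010) and Zhong & Ye (2026) give superpolynomial lower bounds in $n$ for Howard's deterministic rule. Friedmann, Hansen & Zwick (2011) do so for randomized pivoting rules. Our construction borrows from this line of work the idea of a counter whose high digits are delayed while its low digits run.

## 2. Good-Policy Density Along a Run

Consider an MDP with states $1,\dots,n$, discount $\gamma\in(0,1)$, and action sets $\mathcal A_s$ of size at most $k$, where $k\ge2$. Policies are deterministic and stationary.

Given a policy $\pi$, list the actions at $s$ by decreasing $Q^\pi(s,a)$, breaking ties in favor of the smaller action index. The **rank** $r_s(\pi)$ is the position of $\pi(s)$ in this list. The $r_s(\pi)-1$ actions ahead of it are **improving**. We study two rules, each of which stops when all ranks equal one.

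- **RPI** (random policy iteration). Each state independently draws uniformly from its first $r_s(\pi)$ actions. Discarding draws that change nothing gives a uniformly random improving policy. For $k=2$ this is the rule of Mansour and Singh.
- **RHPI** (Howard's rule with random actions). Every state that has an improving action independently switches to a uniformly random one.

Write $\pi_0,\pi_1,\dots$ for the run and $T$ for its stopping time, and set $\pi_t=\pi_T$ for $t\ge T$. Our upper bounds count idle draws. Our lower bound does not.

Order the policies by $\sum_sV^\pi(s)$. Among equal sums, prefer the smaller sum of action indices, and resolve any remaining ties arbitrarily. Call this total order $\prec$, with better policies larger.

**Definition 1.** The **$L$-step good-policy density** at $\pi$, for a threshold policy $\sigma$, is
$$\rho_L(\pi,\sigma):=\Pr[\pi_L\succeq\sigma\mid\pi_0=\pi].$$

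This is the good-policy density of Abel et al., with the uniform distribution replaced by the distribution that the algorithm reaches in $L$ steps. We need four facts.

**Proposition 1.** *The following hold.*

1. *Switching any nonempty set of states to improving actions moves a policy strictly up in $\prec$.*
2. *Fix nonempty menus $\mathcal B_s\subseteq\mathcal A_s$ and integers $1\le j_s\le|\mathcal B_s|$. Exactly one policy $\pi$ plays, at every $s$, the $j_s$-th best action of $\mathcal B_s$ according to its own list.*
3. *For every $\pi$, we have $\mathbb E[\ln\rho_L(\pi,\pi_L)\mid\pi_0=\pi]\ge-1$.*
4. *For every $\sigma$, we have $\mathbb E\sum_{t<T}\mathbf 1\{\pi_t\preceq\sigma\}\,\rho_L(\pi_t,\sigma)\le L+2$.*

*Parts 3 and 4 hold for any memoryless rule that makes only improving switches and, before stopping, idles with probability at most $1/2$.*

We call the policy in part 2 a *completion*. Optimal completions are the case in which some menus are singletons and every $j_s$ equals one. With full menus, part 2 says that **each rank vector belongs to exactly one policy**. This bijection is known (Szabó & Welzl, 2001; Gärtner, Morris & Rüst, 2008; Taraviya & Kalyanakrishnan, 2019).

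**Weaknesses.** Our lower bound is informative only when $\log k$ exceeds a polynomial in $n$, so the growth in $n$ for constant $k$ remains open. The upper bounds rely on the tie-breaking convention above, which is immaterial when there are no ties. Finally, the results concern simple memoryless rules. Recursive linear-programming methods have subexponential guarantees (Matoušek, Sharir & Welzl, 1996), and we do not improve on those.

## 3. Analysis: The Length of a Run

We present an upper bound for all $k$, a lower bound with the same exponent, and a sharper bound for two actions. The appendix contains the proofs.

### 3.1 A Polylogarithmic Upper Bound

Let $\mathrm{Ent}_L(\pi)$ be the Shannon entropy, in nats, of $\pi_L$ given $\pi_0=\pi$. The two density properties combine into one inequality.

**Lemma 1.** *Consider a rule as in Proposition 1. Let $g\ge1$ be a function on policies that equals one at the final policy, and let $Z=\sum_\sigma1/g(\sigma)$. Then*
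$$\mathbb E[T]+\mathbb E\sum_{t<T}\big(\mathrm{Ent}_L(\pi_t)-\ln g(\pi_t)\big)\le e(L+2)Z.$$

If $L=1$ and $g(\pi)$ is the number of policies from which the rule draws, the sum on the left vanishes. The rank bijection then evaluates $Z$.

**Theorem 1.** *On every MDP and from every initial policy, RPI satisfies $\mathbb E[T]\le9H_k^n$, and RHPI satisfies $\mathbb E[T]\le9(1+H_{k-1})^n$.*

Larger values of $L$ handle another natural extension of Mansour and Singh's rule to $k$ actions.

**Proposition 2.** *Suppose each improvable state independently switches, with probability $1/2$, to a uniformly random improving action. Then, with $L=\lceil\log_2(2n\ln k)\rceil$,*
$$\mathbb E[T]\le(8L+11)(1+H_{k-1})^n.$$

### 3.2 The Exponent Is Tight

With one state, a run takes about $\ln k$ steps. One might hope that states updated in parallel share this cost. In the worst case the costs multiply.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all $n\ge1$, $K\ge2$ and $\gamma\in(0,1)$, some MDP with $n$ states and at most $\exp(Cn^3K\ln K)$ actions per state has an initial policy from which RPI and RHPI each make at least $K^n/4$ policy changes in expectation.*

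Take $K=\lfloor c\ln k/(n^3\ln\ln k)\rfloor$ for a small absolute constant $c$. For each fixed $n$, the worst-case expected number of iterations of either rule then lies between
$$\Omega\big((\log k/\log\log k)^n\big)\qquad\text{and}\qquad O\big((\log k)^n\big).$$
In particular, it is $(\log k)^{n-o(1)}$.

### 3.3 Two Actions

For $k=2$, Theorem 1 gives the known base $3/2$. To improve it, we show that a second step retains some of the entropy of the first. The proof fixes the actions in a random set of states and completes the policy with the *worse* action in the others.

**Theorem 3.** *For $k=2$, RPI satisfies*
$$\mathbb E[T]\le4e\big(1+3^{3/4}2^{-5/2}\big)^n+n\ln2\le11\cdot1.403^n+n.$$

## 4. Discussion

**A Small Example.** Five states with a million actions each give $10^{30}$ policies. The expression $(k\ln k)^{n/2}$ in the earlier bound is about $7\times10^{17}$. Theorem 1 guarantees fewer than $6\times10^6$ expected iterations of RPI, whatever the rewards, transitions and discount.

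**Future Work.** The main remaining question is whether RPI can take $2^{\Omega(n)}$ iterations with two actions. The two-step entropy bound behind Theorem 3 is exact when the states do not interact, so longer windows are a natural place to seek a smaller base. It would also be useful to determine the $\log\log k$ factors, and to extend the upper bound to the rule that makes one uniformly random improving switch per step.

## A. Proofs

### Proof of Proposition 1

*Part 1.* The policy improvement theorem gives $V^{\pi'}\ge V^\pi$ for the new policy $\pi'$. If equality holds at every state, each new action is tied with the action it replaces, and so has a smaller index. In either case $\pi'\succ\pi$.

*Part 2.* For $v\in\mathbb R^n$, put $Q_v(s,a)=R(s,a)+\gamma\sum_uP(u\mid s,a)v(u)$. Let $F(v)(s)$ be the $j_s$-th largest of the numbers $Q_v(s,a)$ with $a\in\mathcal B_s$. Order statistics are 1-Lipschitz in the maximum norm, so $F$ is a $\gamma$-contraction. Let $v$ be its unique fixed point.

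A policy with the stated property satisfies $F(V^\pi)=V^\pi$. Hence $V^\pi=v$, which determines the lists and therefore $\pi$. Conversely, the policy selected from the lists of $Q_v$ has $v$ as the solution of its Bellman equation, so it has the stated property.

In particular, exactly one policy has all ranks equal to one. By part 1, it is the maximum of $\prec$.

*Part 3.* The upper-tail probability of a random variable, evaluated at that variable, is at most $u$ with probability at most $u$. Thus $\mathbb E[-\ln\rho_L(\pi,\pi_L)]\le\int_0^\infty e^{-x}dx=1$.

*Part 4.* The times with $\pi_t\prec\sigma$ contribute
$$\sum_t\Pr[\pi_t\prec\sigma\preceq\pi_{t+L}]\le L,$$
because the run is monotone. The times $t<T$ with $\pi_t=\sigma$ contribute at most the expected holding time at $\sigma$, which is at most 2. ∎

### Proof of Lemma 1

Monotonicity and the bound on idling give $\mathbb E[T]<\infty$. Let $p_L$ be the $L$-step transition kernel of the run. For $t<T$, define
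$$Y_t=\frac{\rho_L(\pi_t,\pi_{t+L})}{p_L(\pi_t,\pi_{t+L})\,g(\pi_{t+L})}.$$
Then $\mathbb E[Y_t\mid\pi_t]\le\sum_{\sigma\succeq\pi_t}\rho_L(\pi_t,\sigma)/g(\sigma)$. The event $t<T$ is determined by $\pi_t$, so Proposition 1(4) gives
$$\mathbb E\sum_{t<T}Y_t\le(L+2)Z.$$

Next, $ey\ge2+\ln y$ for all $y>0$. By Proposition 1(3),
$$e\,\mathbb E[Y_t\mid\pi_t]\ge1+\mathrm{Ent}_L(\pi_t)-\mathbb E[\ln g(\pi_{t+L})\mid\pi_t].$$

Finally, $\ln g(\pi_t)$ is nonnegative and vanishes for $t\ge T$. Hence $\sum_{t<T}\ln g(\pi_{t+L})\le\sum_{t<T}\ln g(\pi_t)$. Summing the last display over $t<T$ and taking expectations proves the lemma. ∎

### Proof of Theorem 1

For RPI, take $L=1$ and $g(\pi)=\prod_sr_s(\pi)$. Before stopping, the idle probability is $1/g(\pi)\le1/2$. Also $\mathrm{Ent}_1=\ln g$. The rank bijection gives
$$Z=\prod_s\sum_{j=1}^{|\mathcal A_s|}\frac1j\le H_k^n.$$

RHPI never idles. For it, take $g(\pi)=\prod_s\max\{1,r_s(\pi)-1\}$. Again $\mathrm{Ent}_1=\ln g$, and now $Z\le(1+H_{k-1})^n$.

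In both cases Lemma 1 gives $\mathbb E[T]\le3eZ\le9Z$. ∎

### Proof of Proposition 2

Use the function $g$ chosen for RHPI. Toss a coin for every state at every step, whether or not the state is improvable.

Condition on the coins of steps $0,\dots,L-1$. If state $s$ receives a head, let $i_s$ be the last step at which it does. Then $\pi_L(s)$ is the action chosen at step $i_s$. Reveal these actions in order of $i_s$. Given the history and the other choices at the same step, the action at $s$ is uniform on $\max\{1,r_s(\pi_{i_s})-1\}$ options.

The event $i_s=i$ has probability $2^{i-L}$ and is independent of $\pi_i$. Since conditioning cannot increase entropy, the chain rule gives
$$\mathrm{Ent}_L(\pi)\ge\sum_{i=0}^{L-1}2^{i-L}\,\mathbb E[\ln g(\pi_i)\mid\pi_0=\pi].$$

Let $G=\mathbb E\sum_{t<T}\ln g(\pi_t)$, so that $G\le n\ln k\cdot\mathbb E[T]$. Summing over the run,
$$\mathbb E\sum_{t<T}\mathrm{Ent}_L(\pi_t)\ge(1-2^{-L})G-Ln\ln k\ge G-\tfrac12\mathbb E[T]-Ln\ln k.$$
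Lemma 1 yields $\mathbb E[T]\le2e(L+2)Z+2Ln\ln k$. Both $Z$ and $n\ln k$ are at most $(1+H_{k-1})^n$, and the claim follows. ∎

### Proof of Theorem 2

We build a base-$K$ counter with one state per digit. Actions come in large blocks of copies, and the time needed to climb through a block delays the corresponding digit.

**Step 1: Actions as affine maps.** Let $\ell(V)=b+\sum_uq_uV(u)$, where $q_u\ge0$ and $q=\sum_uq_u\le\gamma$. Put $\kappa=(1-\gamma)/(1-q)\in(0,1]$.

Give state $s$ an action $a$ with reward $\kappa b$ that moves to each $u$ with probability $\kappa q_u/\gamma$, and stays at $s$ with additional probability $(1-\kappa)/\gamma$. These probabilities sum to one, and
$$Q_V(s,a)-V(s)=\kappa\,(\ell(V)-V(s)).$$
We may therefore specify actions by such maps $\ell_a$. A policy's value solves $V(s)=\ell_{\pi(s)}(V)$, and the advantage of $a$ has the sign of $\ell_a(V)-V(s)$.

**Step 2: A family of lines.** Let $E_0,\dots,E_m$ be nonempty finite sets of reals with $\max E_{i-1}<\min E_i$. We claim that there are affine functions $f_0,\dots,f_m$, with slopes in $[0,\gamma/2]$, such that on $E_i$,
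$$f_0<\dots<f_i,\qquad f_i>\dots>f_m,\qquad f_{i-1}>f_{i+1}\ \text{ if }0<i<m.\tag{1}$$
Thus $f_i$ is the best line on $E_i$, and $f_{i-1}$ is the second best when $i\ge1$.

To see this, choose $b_i$ strictly between $E_{i-1}$ and $E_i$. Set $f_0=0$ and $f_i(x)=f_{i-1}(x)+\lambda^i(x-b_i)$. The two chains in (1) hold for every $\lambda>0$, and the last inequality holds for large $\lambda$. A common positive rescaling puts the slopes in range.

**Step 3: The counter.** Let $N=K^n$. For $c\in\{0,\dots,N-1\}$, let $z_1(c),\dots,z_n(c)$ be its base-$K$ digits, most significant first. Let $c|s=\lfloor c/K^{n-s}\rfloor$ be its prefix of length $s$.

Each state $s$ has one block of actions for each $c$. All actions in that block have the map
$$\ell_{s,c}(V)=f^s_{c|(s-1)}\big(V(s-1)\big)+\delta_s z_s(c)+\varepsilon\,\phi_c\big(V(n)\big),$$
where the first term is omitted for $s=1$. The lines $f^s_w,\phi_c$ and the constants $\delta_s,\varepsilon$ are chosen below. Within a block, copies with smaller index are improving.

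A *configuration* assigns a block to every state, and so determines the value function. For $c<N-1$, let $p=p(c)$ be the largest index with $z_p(c)<K-1$. Define:

- $\mathsf C(c)$, in which all states use block $c$;
- $\mathsf C(c,j)$ for $p\le j\le n$, in which states $p,\dots,j$ use block $c+1$ and the others use block $c$.

The *intended path* consists of the rounds
$$\mathsf C(c)\to\mathsf C(c,p)\to\dots\to\mathsf C(c,n)\to\mathsf C(c+1),\qquad c=0,\dots,N-2.$$
If $p=1$, the last two configurations of the round coincide.

First set $\varepsilon=0$. A state $s$ in block $c$ then has a map that depends only on its *word* $c|s$, and $V(s)$ depends only on the words of states $1,\dots,s$. Along the path, at most one word changes at a time, and every state runs through its words in increasing order. We choose $f^s$ and $\delta_s$ inductively to ensure:

> $(\ast)$ Along the path, $V(s)$ never decreases, and it strictly increases when the word of $s$ changes.

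For $s=1$, take $\delta_1=1$. For $s>1$, let $E_w$ be the set of values of $V(s-1)$ at path configurations in which $s-1$ has word $w$. By $(\ast)$ for $s-1$, Step 2 applies and supplies the lines $f^s_w$. Choose $\delta_s>0$ so that $K\delta_s$ is smaller than every gap in (1).

If the word of $s$ does not change, then $V(s)$ cannot decrease, because slopes are nonnegative. If it changes, then $V(s-1)$ stays fixed. In that case either $s=p$ and only the digit increases, or $s>p$ and the state moves from the second-best line to the best. This proves $(\ast)$.

Finally, apply Step 2 to the values of $V(n)$, grouped by the block of state $n$, to obtain the lines $\phi_c$.

Now take $\varepsilon\in(0,1]$ small. Values are continuous in $\varepsilon$ and the path is finite, so all the strict comparisons above persist. At a path configuration, a state therefore compares its own block with any other first by the line $f^s$, then by the digit $z_s$, and then by the line $\phi$.

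**Step 4: The improving blocks.** Let $W(s,c)$ be the union of the blocks $c'$ at state $s$ with $c'|(s-1)=c|(s-1)$ and $z_s(c')>z_s(c)$. At a path configuration, the improving actions outside a state's own block are as follows.

- **(a)** In $\mathsf C(c,j)$ with $j<n$, those of state $s=j+1$ are all the blocks with prefix $(c+1)|j$.
- **(b)** In $\mathsf C(c,n)$, those of each state $s<p$ are $W(s,c)$ and block $c+1$.
- **(c)** In every other case, those of a state $s$ in block $d$ are $W(s,d)$.

We call a state *due* in cases (a) and (b).

In (a), state $s-1$ has advanced to the next word, so $s$ uses the second-best line $f^s$. Its digit is $K-1$. Its line $\phi_c$ is best, because state $n$ is still in block $c$. Hence only the blocks on the best line $f^s$ are better.

In (b) and (c), the state uses the best line $f^s$. It remains to compare blocks with the same word, which we do using (1) for $\phi$. In (b), only $\phi_{c+1}$ exceeds $\phi_c$, and block $c+1$ has the same word. In (c), there are two possibilities. The state may use the same block as state $n$, in which case its line $\phi$ is best. Otherwise it uses block $c+1$, which is the first block with its word, while state $n$ uses block $c$. Then $\phi_{c+1}>\phi_{c+2}>\cdots$. In both situations no block with the same word is better.

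**Step 5: Block sizes.** Set
$$D=\lceil2\ln(5nN)\rceil,\qquad B=1600nD,\qquad a_s=(n+1-s)B.$$
Give block $c$ at state $s$ exactly $\lceil e^{h_s(c)}\rceil$ copies, where
$$h_s(c)=a_s\big(K-z_s(c)\big)+D\cdot\mathbf 1\{z_j(c)=0\text{ for all }j>s\}.$$
Note that $h_s(c)\ge B$. Each state has at most $2Ne^{nBK+D}=\exp(O(n^3K\ln K))$ actions.

If $z_s(c)=K-1$, then $W(s,c)$ is empty. Otherwise its largest block is the one with digit $z_s(c)+1$ followed by zeros, and every other block in it has an exponent smaller by at least $D$. The largest block thus contains at least a $1-2Ne^{-D}$ fraction of $W(s,c)$. Moreover, $u=|W(s,c)|$ satisfies
$$u\ge e^B,\qquad h_s(c)-a_s\le\ln u\le h_s(c)-a_s+D+2.\tag{2}$$

Call a policy in $\mathsf C(c)$ *fresh* if $\ln r_s\ge h_s(c)-B/5$ for every $s$. By (2), every policy in $\mathsf C(c)$ also has $\ln r_s\le h_s(c)+1$. We start with every state at the last copy in block 0, which is a fresh policy.

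**Step 6: One round.** We show that from a fresh policy in $\mathsf C(c)$, either rule reaches a fresh policy in $\mathsf C(c+1)$, except with probability $11n^2Ne^{-D}$. We bound the probability of the first deviation from the behavior described below.

*Waiting.* Consider a state $s$ while it is in block $c$ and is not due. Write $h=h_s(c)$ and $u=|W(s,c)|$. Number its options with $W(s,c)$ first, followed by its own block in order.

From rank $r$, it draws a number $r'$ with $|r'-Ur|\le1$, where $U$ is uniform on $(0,1)$. Indeed, $r'=\lceil Ur\rceil$ for RPI, and $r'=\max\{1,\lceil U(r-1)\rceil\}$ for RHPI. The state leaves its block if $r'\le u$. Otherwise $r'$ is its new rank. Thus, up to and including the draw on which it leaves,
$$\big|r^{(i)}-r^{(0)}e^{-\Gamma_i}\big|\le i,$$
where $\Gamma_i$ is a sum of $i$ independent standard exponential variables. We extend this sequence with independent variables after the state leaves or becomes due.

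For a standard exponential $X$ and $|\theta|\le1/2$, we have $\mathbb Ee^{\theta(X-1)}\le e^{2\theta^2}$. For $i\le2nB$, Chernoff's bound therefore gives
$$\Pr[|\Gamma_i-i|>B/10]\le2e^{-B/(1600n)}=2e^{-D}.$$
Apply this to every state at the three times $a_s-2B/5$, $a_s+B/5$ and $3B/5$. Except with probability $6ne^{-D}$, the following hold for states that have not become due.

1. If $u>0$, then at time $i=a_s-2B/5$, freshness and (2) give $r^{(0)}e^{-\Gamma_i}\ge e^{h-a_s+B/10}\ge eu$. Since $u\ge e^B\ge2i$, the state has not left its block.
2. If $u>0$, then at time $i=a_s+B/5$ we have $r^{(0)}e^{-\Gamma_i}\le e^{h+1-a_s-B/10}\le u/e$. The state has left its block.
3. From time $3B/5$ on, a state still in its block has at most $e^{h+1-B/2}+B\le e^{h-2D}$ options in that block and $W(s,c)$ together.

A state with $u=0$ cannot leave until it is due, and this includes every $s>p$. State $p$ leaves between times $3B/5$ and $a_p+B/5$. No state $s<p$ leaves by time $a_p+3B/5$ unless it is due. The gap of $2B/5$ exceeds the at most $n$ steps needed to finish the round.

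*Landing.* Each state, on its turn, lands in block $c+1$ except with probability $2Ne^{-D}$.

- When state $p$ leaves, its action is uniform on $W(p,c)$, whose largest block is $c+1$.
- For a due state of type (a), block $c+1$ has exponent $a_sK+D$. Every other available block, including its own, has exponent at most $a_sK$.
- For a due state of type (b), block $c+1$ has at least $e^{h-D}$ actions. By item 3, there are at most $e^{h-2D}$ other options.

*Freshness.* A state that enters block $c+1$ lands uniformly within it. Its rank is then at least $e^{h_s(c+1)-D}$, except with probability $e^{-D}$. At most $n$ steps remain in the round. In each of them, the number drawn is at least $e^{-D}$ times the current rank, except with probability $2e^{-D}$.

The logarithm of the rank therefore stays at least $h_s(c+1)-(n+1)D\ge h_s(c+1)-B/5$. By (2), the state remains in block $c+1$, and the policy at the end of the round is fresh.

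The total failure probability is at most
$$\big(6n+2nN+n(2n+1)\big)e^{-D}\le11n^2Ne^{-D}.$$

**Step 7: All rounds.** All $N-1$ rounds succeed with probability at least $1-11n^2N^2e^{-D}\ge1/2$. Each round changes the policy. The expected number of changes is therefore at least $(N-1)/2\ge K^n/4$. ∎

### Proof of Theorem 3

Let $d(\pi)$ be the number of improvable states of $\pi$. Fix $\pi_0=\pi$, let $S$ be its set of improvable states, and write $X=\pi_1$ and $Y=\pi_2$.

The policy $X$ is uniform among the $2^{|S|}$ policies that agree with $\pi$ outside $S$. The joint entropy of $X$ and $Y$ is thus
$$\mathrm{Ent}(X,Y)=\big(d(\pi)+\mathbb E\,d(X)\big)\ln2.\tag{3}$$

Apply Proposition 1(2) with full menus on $S$ and the menus $\{\pi(s)\}$ elsewhere. It shows that $(r_s(X))_{s\in S}$ is uniform on $\{1,2\}^S$. Each $s\in S$ therefore falls into one of three cases. The last column is used below.

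| Case | Probability | Weight $w_s$ |
|---|---|---|
| $r_s(X)=1$, and so $Y(s)=X(s)$ | $1/2$ | $2/3$ |
| $r_s(X)=2$ and $Y(s)\ne X(s)$ | $1/4$ | $1/3$ |
| $r_s(X)=2$ and $Y(s)=X(s)$ | $1/4$ | $1$ |

We bound $\mathrm{Ent}(X\mid Y)$ by guessing $X$ with a random completion. Outside $S$, require the guess to agree with $\pi$. Independently at each $s\in S$, require it to play $Y(s)$ with probability $2/3$, and otherwise require it to have rank 2.

By Proposition 1(2), exactly one policy meets the requirements. The guess therefore has a probability distribution $q(\cdot\mid Y)$, and
$$q(X\mid Y)=\prod_{s\in S}\Big(\tfrac23\mathbf 1\{X(s)=Y(s)\}+\tfrac13\mathbf 1\{r_s(X)=2\}\Big)=\prod_{s\in S}w_s.$$
Entropy is at most cross-entropy, so
$$\mathrm{Ent}(X\mid Y)\le\mathbb E[-\ln q(X\mid Y)]=d(\pi)\big(\tfrac12\ln\tfrac32+\tfrac14\ln3\big).$$
Subtracting this from (3),
$$\mathrm{Ent}_2(\pi)\ge\big(\tfrac32\ln2-\tfrac34\ln3\big)d(\pi)+\ln2\cdot\mathbb E\,d(X).$$

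Put $\beta=\frac52\ln2-\frac34\ln3>0$. Since $\sum_{t<T}d(\pi_{t+1})\ge\sum_{t<T}d(\pi_t)-n$, summing over the run gives
$$\mathbb E\sum_{t<T}\mathrm{Ent}_2(\pi_t)\ge\beta\,\mathbb E\sum_{t<T}d(\pi_t)-n\ln2.$$

Apply Lemma 1 with $L=2$ and $g=e^{\beta d}$. The rank bijection gives $Z\le(1+e^{-\beta})^n$, and $e^{-\beta}=3^{3/4}2^{-5/2}<0.403$. Hence $\mathbb E[T]\le4e(1+e^{-\beta})^n+n\ln2$, as claimed. ∎
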